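\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Var{{\rm Var}}
\def\HS{{\rm HS}}
\def\op{{\rm op}}
\def\ep{\varepsilon}
\def\vp{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Pisier's inequality for log-concave measures]
{Pisier's inequality for log-concave measures:\\ rotations, cotype, and isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a substitute for the Maurey--Pisier rotation for every log-concave
probability measure $\mu$ on $\R^n$. It yields Pisier's $L^p$-inequality for maps into
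any Banach space $E$ with a constant of order $\sqrt{C_\mu\,(p+\log k)}$. Here $C_\mu$ is
the scalar Poincar\'e constant, and $k \le n$ is the largest integer such that
$\ell_\infty^k$ embeds into $E$ with distortion at most $2$. For all $n$, $p$ and $E$,
this order is attained by a product of exponential measures. In view of the recently
proved Kannan--Lov\'asz--Simonovits conjecture, the inequality is dimension-free over
isotropic log-concave measures exactly when $E$ has finite cotype. We also obtain a
Poincar\'e inequality with constant $16\pi C_\mu$ for maps into arbitrary connected
Riemannian manifolds, and an isoperimetric inequality for polyhedral partitions.
\end{abstract}

\maketitle

\tableofcontents

\section{{\bf Pisier's inequality and log-concave measures}}\label{INTRO}

\noindent
Throughout, $E \neq \{0\}$ is a real Banach space, and $G$ is a standard Gaussian vector
in $\R^n$, independent of all other random elements. A theorem of Pisier \cite{P1} states
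that, if $X$ and $Y$ are independent copies of $G$, then
\begin{equation}\label{pisier}
\E\,\Psi\big(f(Y)-f(X)\big) \, \le \, \E\,\Psi\Big(\frac{\pi}{2}\,Df(X)\,G\Big)
\end{equation}
for all $C^1$ maps $f:\R^n \to E$ and all continuous convex $\Psi:E\to[0,\infty)$.
Maurey's proof consists in differentiating $f$ along the arc $X\cos t+Y\sin t$, on which
the position and the velocity remain independent and Gaussian.

Bobkov and Volzone \cite{B-V} proposed to carry this approach over to general measures.
They keep the circular arc, and obtain explicit inequalities when the joint law of $(X,Y)$
is rotationally invariant, in particular for Cauchy measures. As they point out,
$X$ and $Y$ are then no longer independent. Here we keep the independence and change
the curve. This makes it possible to treat all log-concave measures, that is, all
probability measures $\mu$ with a density $e^{-V}$, where
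$V:\R^n\to(-\infty,\infty]$ is convex.

For linear $f$ and exponential $\Psi$, an inequality like \eqref{pisier} forces subgaussian
tails, so we consider $\Psi=\|\cdot\|^p$. Two parameters enter the answer. The first is the
Poincar\'e constant $C_\mu$, the least number such that
$$
\Var_\mu(u) \le C_\mu \int_{\R^n} |\nabla u|^2\,d\mu
$$
for all smooth real-valued $u$. It is finite for log-concave $\mu$ (\cite{K-L-S}, \cite{Bo}).
The second is the supremum $k(E)$ of the integers $k$ for which there is a linear map
$T:\R^k\to E$ with
\begin{equation}\label{cube}
\max_i |a_i| \, \le \, \|Ta\| \, \le \, 2\max_i |a_i|, \qquad a\in\R^k.
\end{equation}
By the Maurey--Pisier theorem \cite{M-P}, $k(E)<\infty$ if and only if $E$ has finite
cotype. We write $c,C$ for positive absolute constants.

\begin{theorem}\label{main}
Let $X$ and $Y$ be independent random vectors with a log-concave distribution $\mu$ on
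$\R^n$. Let $1\le p<\infty$ and $k=\min\{n,k(E)\}$. For every $C^1$ map $f:\R^n\to E$,
\begin{equation}\label{mainineq}
\big(\E\,\|f(X)-f(Y)\|^p\big)^{1/p} \, \le \,
C\sqrt{C_\mu\,(p+\log k)}\ \big(\E\,\|Df(X)\,G\|^p\big)^{1/p}.
\end{equation}
Conversely, for all $n$, $p$ and $E$, if $\mu$ is the product of $n$ standard two-sided
exponential measures, then some non-zero linear map $f$ satisfies the opposite inequality
with $c$ in place of $C$.
\end{theorem}

Call $\mu$ isotropic if it has mean zero and identity covariance matrix. The conjecture of
Kannan, Lov\'asz and Simonovits \cite{K-L-S}, that $C_\mu\le C$ for all isotropic
log-concave $\mu$, was recently proved in \cite{B-K-L}, \cite{S-Z} and \cite{B-K};
a short proof of $C_\mu \le 161$ is presented in \cite{Mi}. We use this result only for
the next statement.

\begin{corollary}\label{cotypecor}
Given $1 \le p<\infty$, let $K_{n,p}(E)$ be the least $K$ such that
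$$
\big(\E\,\|f(X)-f(Y)\|^p\big)^{1/p} \le K\,\big(\E\,\|Df(X)\,G\|^p\big)^{1/p}
$$
for all isotropic log-concave $\mu$ on $\R^n$ and all $C^1$ maps $f:\R^n\to E$. Then
$$
c\sqrt{p+\log \min\{n,k(E)\}} \, \le \, K_{n,p}(E) \, \le \, C\sqrt{p+\log \min\{n,k(E)\}}.
$$
In particular, $\sup_n K_{n,p}(E)<\infty$ if and only if $E$ has finite cotype.
\end{corollary}

The last assertion is a log-concave counterpart of the theorem of Ivanisvili, van Handel
and Volberg \cite{I-H-V}, who showed that finite cotype characterizes the dimension-free
Pisier inequality on the discrete cube. No type or convexity assumption is made on $E$.

Let us compare this with earlier work. If $\nabla^2V\ge I$, then \eqref{pisier} passes to
$\mu$ through Caffarelli's contraction \cite{C}. For isotropic log-concave $\mu$, one can
combine \eqref{pisier} with the moment bounds of Mikulincer and Shenfeld \cite{M-S} for the
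Brownian transport map, at the price of a power of $\log n$ and of an exponent larger than
$p$ on the right. For linear $f$ and $p=1$, the bound $C\sqrt{\log n}$ is the comparison
theorem of Eldan and Lehec \cite{E-L}, in the optimal form recorded in
\cite[Theorem 1.2]{Bi}. Finally, Fu and Gao \cite{F-G} develop the method of \cite{I-H-V}
for abstract Markov semigroups. Their hypothesis is that a pointwise gradient bound is
integrable in time, and this fails already for the diffusion associated with the
exponential measure on the line.

\section{{\bf Rotations. Maps into Riemannian manifolds}}\label{ROTATIONS}

\noindent
We begin by isolating the properties of the Gaussian arc that will be retained.

\begin{definition}\label{rotdef}
A rotation for a probability measure $\mu$ on $\R^n$ is a random absolutely continuous
curve $(Z_t)_{0\le t\le1}$ such that each $Z_t$ has law $\mu$, and $Z_0$, $Z_1$ are
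independent. Its cup is the probability measure
$$
\hat\mu=\int_0^1 {\rm Law}(Z_t,Z_t')\,dt
$$
on $\R^n\times\R^n$. We write $d\hat\mu(x,v)=d\hat\mu_x(v)\,d\mu(x)$ for its
decomposition into conditional measures.
\end{definition}

The name is borrowed from the spherical cups of \cite{B-V}. Thus $\hat\mu_x$ is the law of
the velocity at a uniformly chosen time, given that the position is $x$. For the Gaussian
arc, parametrized by $[0,1]$, it is the law of $\frac{\pi}{2}G$. The next theorem says that
a comparable bound can be achieved at almost every point, for any log-concave measure.
For a seminorm $N$ on $\R^n$, define $k(N)$ as in \eqref{cube}, with $k(0)=0$.

\begin{theorem}\label{rotation}
Let $\mu$ be a log-concave measure on $\R^n$.

$a)$ There is a rotation for $\mu$ such that, for $\mu$-almost all $x$,
\begin{equation}\label{rota}
\int_{\R^n}\ip{\theta}{v}^2\,d\hat\mu_x(v) \, \le \, 16\pi\, C_\mu\,|\theta|^2,
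\qquad \theta\in\R^n.
\end{equation}

$b)$ Given $1\le p<\infty$ and an integer $k\ge1$, there is a rotation for $\mu$ such that,
for $\mu$-almost all $x$ and for all seminorms $N$ on $\R^n$ with $k(N)\le k$,
\begin{equation}\label{rotb}
\Big(\int_{\R^n} N(v)^p\,d\hat\mu_x(v)\Big)^{1/p} \, \le \,
C\sqrt{C_\mu\,(p+\log k)}\ \big(\E\,N(G)^p\big)^{1/p}.
\end{equation}
\end{theorem}

Differentiating a real-valued function along the curve, one sees that $16\pi$ in
\eqref{rota} cannot be replaced by a number less than $2$, whatever $\mu$ is.
So, rotations determine the Poincar\'e constant of a log-concave measure up to an
absolute factor.

An argument along curves does not need a linear structure in the target space.
In particular, it gives a Poincar\'e inequality that involves neither the curvature nor
the topology of the target. Below, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

\begin{corollary}\label{manifold}
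Let $\mu$ be log-concave on $\R^n$, let $M$ be a connected Riemannian manifold with
distance $d$, and let $1\le p\le2$. For every $C^1$ map $f:\R^n\to M$,
\begin{equation}\label{manineq}
\int_{\R^n}\int_{\R^n} d\big(f(x),f(y)\big)^p\,d\mu(x)\,d\mu(y) \, \le \,
(16\pi\, C_\mu)^{p/2}\int_{\R^n}\|Df\|_\HS^p\,d\mu.
\end{equation}
The same holds for maps into an arbitrary Banach space, with the $2$-summing norm
$\pi_2(Df)$ in place of $\|Df\|_\HS$.
\end{corollary}

The formulation with $\pi_2$ is the one studied in \cite{F-G}. The case $p=1$ also has an
isoperimetric form. Let $w$ be the upper semicontinuous version of the density of $\mu$.

\begin{corollary}\label{partition}
Let $\mu$ be log-concave, and let $A_1,\dots,A_m$ be closed convex polyhedra which cover
$\R^n$ and have non-empty disjoint interiors. Put
$s_{ij}=\int_{A_i\cap A_j}w\,d\mathcal H^{n-1}$. For every pseudometric $(d_{ij})$ on
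$\{1,\dots,m\}$,
\begin{equation}\label{partineq}
\sum_{i<j}d_{ij}\,\mu(A_i)\,\mu(A_j) \, \le \, 2\sqrt{\pi C_\mu}\ \sum_{i<j}d_{ij}\,s_{ij}.
\end{equation}
\end{corollary}

When $d_{ij}$ is the indicator of a cut, this is the Buser--Ledoux inequality \cite{L}
for polyhedral sets, up to the value of the constant. For general weighted graphs on $m$
vertices, the passage from cuts to all metrics may cost a factor of order $\log m$, the
flow--cut gap of Leighton and Rao \cite{L-R}. There is no such factor in \eqref{partineq}.

Let us describe the construction informally. The joint law $\nu_t$ of the stationary
Langevin diffusion at times $0$ and $t$ starts on the diagonal and tends to
$\mu\otimes\mu$. In the usual semigroup method, this deformation is realized by moving one
of the two points and keeping the other one fixed. For the exponential measure, a point far
from the origin then needs a speed of order $t^{-1/2}$, which is not integrable at infinity.
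However, given that one point is far out, the other is closer to the origin, except with
a probability that is exponentially small in $t$. It is therefore much cheaper to move,
at each time, whichever point is closer to the origin. The two trajectories together
form the rotation.

In $\R^n$, one has to decide which point moves in which directions. The decision is made
by a matrix weight, obtained in Section \ref{FIELDS} from a spectral gap for vector fields,
and it is carried out in Section \ref{SPLITTING}. The curves are built in Section
\ref{CONSTRUCTION}. The geometry of the norm enters only in Section \ref{COTYPE}.

\section{{\bf Background on Langevin diffusions}}\label{BACKGROUND}

\noindent
Inequalities between symmetric matrices are understood in the sense of quadratic forms,
and $\ip{A}{B}={\rm Tr}(A^\top B)$ for matrices. For a smooth potential $V$, put
$H=\nabla^2V$ and $L=\Delta-\ip{\nabla V}{\nabla}$. The operator $L$ acts entrywise on
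vectors and matrices. Since
$|\nabla(uh)|^2=h^2|\nabla u|^2+\ip{\nabla(u^2h)}{\nabla h}$, we have
\begin{equation}\label{parts}
\int|\nabla(uh)|^2\,e^{-V}dx=\int \big(h^2\,|\nabla u|^2-u^2\,h\,Lh\big)\,e^{-V}dx
\end{equation}
whenever integration by parts is allowed.

\vskip2mm
{\bf Approximation.} Call $\mu$ {\it regular} if $V$ is $C^\infty$-smooth on $\R^n$, all its
derivatives of order at least two are bounded, and $H\ge\ep I$ for some $\ep>0$.

\begin{lemma}\label{approx}
Every log-concave measure $\mu$ is a weak limit of regular measures $\mu_j$ with
$\limsup_j C_{\mu_j}\le C_\mu$.
\end{lemma}

{\bf Proof.} Let $\nu$ be the law of $X+\sqrt\delta\,G$, where $X$ has law $\mu$. It is
log-concave, and $C_\nu\le C_\mu+\delta$ by tensorization. In this proof, $V$ and $L$ refer
to $\nu$. Up to a constant,
$$
V(x)=\frac{|x|^2}{2\delta}-\log\int e^{\ip{x}{y}/\delta-|y|^2/(2\delta)}\,d\mu(y).
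$$
The derivatives of order at least two of the logarithm are multiples of cumulants of
measures whose potentials are $\frac1\delta$-uniformly convex. The central moments of such
measures are bounded in terms of $\delta$, $n$ and the order. Hence these derivatives
are bounded.

Consequently, the probability measure $d\nu_\ep=h^2d\nu$ with
$h=c_\ep\, e^{-\ep|x|^2/4}$ is regular. By convexity,
$\ip{x}{\nabla V(x)}\ge \inf V-V(0)$, so that
$$
\frac{Lh}{h}=-\frac{\ep n}{2}+\frac{\ep^2|x|^2}{4}+\frac{\ep}{2}\,\ip{x}{\nabla V}\ge-\ep K
$$
with $K$ independent of $\ep$. Take $u\in C_c^\infty$ and add a constant to it so as to
have $\int uh\,d\nu=0$. By \eqref{parts},
$$
\frac{1}{C_\nu}\int u^2\,d\nu_\ep\le\int|\nabla(uh)|^2\,d\nu\le
\int|\nabla u|^2\,d\nu_\ep+\ep K\int u^2\,d\nu_\ep.
$$
Thus $1/C_{\nu_\ep}\ge1/C_\nu-\ep K$. Let $\ep\to0$ and then $\delta\to0$. \qed

\vskip2mm
From now until the end of the proof of Lemma \ref{velocity}, the measure $\mu$ is regular,
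and $\lambda=1/C_\mu$. For the standard facts below, see \cite{B-G-L}, \cite{El-Li}.

\vskip2mm
{\bf The derivative flow.} Given a Brownian motion $W$ in $\R^n$, consider the equations
\begin{equation}\label{sde}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t, \qquad \frac{d}{dt}\,J_t=-H(X_t)\,J_t,\quad J_0=I.
\end{equation}
The matrix $J_t$ is the derivative of $X_t$ with respect to the starting point $x$, and
$\|J_t\|_\op\le1$ because $H\ge0$. By Gronwall's lemma, all higher derivatives in $x$ are
bounded by deterministic constants on bounded time intervals. The semigroup
$P_t\vp(x)=\E_x\,\vp(X_t)$ has generator $L$, is symmetric in $L^2(\mu)$, and
$P_t\vp\to\int\vp\,d\mu$ in $L^2(\mu)$ as $t\to\infty$.

\vskip2mm
{\bf Two formulas for the gradient.} If $\vp$ is smooth and bounded together with its
derivatives, then so is $P_s\vp$, and for $s>0$
\begin{equation}\label{bismut}
\nabla P_s\vp(x)=\E_x\,J_s^\top\nabla\vp(X_s)=\E_x\,\vp(X_s)\,\xi_s, \qquad
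\xi_s=\frac{1}{\sqrt2\,s}\int_0^sJ_u^\top\,dW_u.
\end{equation}
The first equality is the chain rule, and the second is Bismut's formula. Moreover,
for every convex $\Phi:\R^n\to[0,\infty)$,
\begin{equation}\label{domination}
\E_x\,\Phi(\xi_s)\le\E\,\Phi\big(G/\sqrt{2s}\,\big).
\end{equation}
Indeed, take an independent Brownian motion $\widetilde W$ and put
$\tilde\xi=\frac{1}{\sqrt2\,s}\int_0^s(I-J_u^\top J_u)^{1/2}\,d\widetilde W_u$.
By L\'evy's characterization, $\xi_s+\tilde\xi$ has the law of $G/\sqrt{2s}$. As
$\E(\tilde\xi\,|\,W)=0$, Jensen's inequality gives \eqref{domination}.

\vskip2mm
{\bf Time reversal.} If $X_0$ has law $\mu$, the paths $(X_t)_{t\le r}$ and
$(X_{r-t})_{t\le r}$ have the same distribution. The matrix $J_r$ is the limit, as
$m\to\infty$, of the ordered products of the symmetric matrices
$\exp\{-\frac rm H(X_{jr/m})\}$, $0\le j\le m$. So, reversing the path transposes $J_r$, and
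\begin{equation}\label{reversal}
(X_r,X_0,J_r^\top)\ \ \text{has the same law as}\ \ (X_0,X_r,J_r).
\end{equation}

\section{{\bf A Poincar\'e-type inequality for vector fields}}\label{FIELDS}

\noindent
For vector fields $u$ in the Sobolev space $H^1(\mu;\R^n)$, put
$$
Q(u)=\int\big(\|Du\|_\HS^2+\ip{Hu}{u}\big)\,d\mu.
$$
For gradient fields, the next inequality is the familiar dual form of the Poincar\'e
inequality. We need it for all fields. It is a weighted analogue of a result of Guerini
and Savo \cite{G-S} on the Hodge Laplacian of convex domains, and it rests on the same
comparison between forms of consecutive degrees.

\begin{lemma}\label{gap}
For every $u\in H^1(\mu;\R^n)$, we have $Q(u)\ge\lambda\int|u|^2\,d\mu$.
\end{lemma}

{\bf Proof.} The embedding $H^1(\mu)\subset L^2(\mu)$ is compact, since
$\frac14|\nabla V|^2-\frac12\Delta V\to\infty$ at infinity. Hence the infimum
$\kappa\ge\ep$ of $Q(u)$ subject to $\int|u|^2d\mu=1$ is attained. A minimizer $u$ is smooth
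by elliptic regularity, and
\begin{equation}\label{eigen}
-Lu+Hu=\kappa u.
\end{equation}
Differentiating, we find that the matrix $F_{ij}=\partial_iu_j$ satisfies
$$
-LF+HF+FH+\sum_l u_l\,\partial_lH=\kappa F.
$$
The sum over $l$ is a symmetric matrix. Therefore $\Omega=F-F^\top$, whose entries are in
$L^2(\mu)$, satisfies
$$
-L\Omega+H\Omega+\Omega H=\kappa\,\Omega.
$$
Let $\chi\in C_c^\infty$, and let $e_1,\dots,e_n$ be the standard basis. By \eqref{parts},
$$
\sum_jQ(\chi\,\Omega e_j)=
\int\Big(|\nabla\chi|^2\,\|\Omega\|_\HS^2+\kappa\,\chi^2\,\|\Omega\|_\HS^2
-\chi^2\ip{\Omega}{\Omega H}\Big)\,d\mu.
$$
By the definition of $\kappa$, the left-hand side is at least
$\kappa\int\chi^2\|\Omega\|_\HS^2\,d\mu$. Hence
$$
\ep\int\chi^2\,\|\Omega\|_\HS^2\,d\mu\le\int|\nabla\chi|^2\,\|\Omega\|_\HS^2\,d\mu.
$$
Choosing $0\le\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, we conclude that $\Omega=0$.

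Thus $u=\nabla\vp$, where $\vp\in L^2(\mu)$ by the Poincar\'e inequality. Equation
\eqref{eigen} now reads $\nabla(L\vp+\kappa\vp)=0$. Adding a constant to $\vp$, we may assume
that $-L\vp=\kappa\vp$. Testing this against $\chi$ and $\chi\vp$ with the same cut-offs gives
$\int\vp\,d\mu=0$ and $\int|\nabla\vp|^2d\mu=\kappa\int\vp^2d\mu$. So $\kappa\ge\lambda$. \qed

\begin{lemma}\label{weight}
There is a Borel map $\rho$ from $\R^n$ to the positive definite matrices such that, for the
diffusion \eqref{sde} with initial law $\mu$ and for every $r>0$, almost surely
\begin{align}
\E\big(J_r^\top\rho(X_r)\,J_r\,\big|\,X_0\big) &\le e^{-\lambda r}\rho(X_0),\label{w1}\\
\E\big(J_r\,\rho(X_0)\,J_r^\top\,\big|\,X_r\big) &\le e^{-\lambda r}\rho(X_r).\label{w2}
\end{align}
\end{lemma}

{\bf Proof.} Put $R_t(x)=\E_x\,J_t^\top J_t$. This matrix function and its derivatives in $x$
are bounded, locally uniformly in $t$. The pair $(X_t,J_tv)$ is a diffusion with generator
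$L_x-\ip{H(x)v}{\nabla_v}$. Its backward equation, applied to the function $|v|^2$, is
$$
\partial_tR_t=LR_t-HR_t-R_tH, \qquad R_0=I.
$$
Using Lemma \ref{gap} for the columns of $R_t$, we get
\begin{align*}
\frac12\,\frac{d}{dt}\int\|R_t\|_\HS^2\,d\mu
&=-\sum_jQ(R_te_j)-\int\ip{R_t}{R_tH}\,d\mu\\
&\le-(\lambda+\ep)\int\|R_t\|_\HS^2\,d\mu.
\end{align*}
So, the $L^2(\mu)$-norm of $\|R_t\|_\HS$ is at most $\sqrt n\,e^{-(\lambda+\ep)t}$, and the
integral
$$
\rho(x)=\int_0^\infty e^{\lambda t}R_t(x)\,dt
$$
converges for almost all $x$ and defines an integrable function. It is positive definite,
because $R_t\ge0$ and $R_t\to I$ as $t\to0$. On the exceptional null set, put $\rho=I$.

By the Markov property, $\E(J_r^\top R_t(X_r)J_r\,|\,X_0)=R_{t+r}(X_0)$. Multiplying by
$e^{\lambda t}$ and integrating over $t>0$ gives \eqref{w1}. Then \eqref{w2} follows from
\eqref{reversal}. \qed

\vskip2mm
The size of $\rho$ depends on $n$ and $\ep$, but only the homogeneous relations
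\eqref{w1}--\eqref{w2} will be used.

\section{{\bf Splitting of the derivative flow}}\label{SPLITTING}

\noindent
The weight in Lemma \ref{weight} cannot be omitted: the diffusion may start in a large region
where $V$ is almost affine, and there $J_r$ is close to $I$. It can, however, be exchanged for
a decomposition of $J_r$ into two terms, each of which is small as seen from one end of the
path. This is a converse to the Schur test, of the ``row plus column'' kind known from operator
space theory, cf.\ \cite{P3}. The truncation in the second half of the proof is in the spirit
of \cite{H-M}.

\begin{lemma}\label{split}
Let $X_0$ have law $\mu$, and let $r>0$. One can write $J_r=A+B$, where $A$ and $B$ are Borel
functions of $(X_0,X_r,J_r)$, the same functions for all $r$, such that
$\|A\|_\op\le\sqrt2$, $\|B\|_\op\le\sqrt2$, and almost surely
\begin{equation}\label{splitineq}
\E\big(AA^\top\,\big|\,X_r\big)\le\frac12\,e^{-\lambda r}I, \qquad
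\E\big(B^\top B\,\big|\,X_0\big)\le\frac12\,e^{-\lambda r}I.
\end{equation}
\end{lemma}

{\bf Proof.} Write $J=J_r$, $a=\rho(X_r)$, $b=\rho(X_0)$, and define
$$
A_0=\int_0^\infty e^{-ua}\,J\,e^{-ub}\,b\,du, \qquad
B_0=\int_0^\infty a\,e^{-ua}\,J\,e^{-ub}\,du.
$$
The sum of the two integrands is $-\frac{d}{du}(e^{-ua}Je^{-ub})$, so $A_0+B_0=J$.

For every $\theta\in\R^n$, we have
$\int_0^\infty|a^{1/2}e^{-ua}\theta|^2\,du=\frac12|\theta|^2$. By duality and Cauchy's
inequality, every function $h\in L^2((0,\infty);\R^n)$ satisfies
$$
\Big|\int_0^\infty a^{1/2}e^{-ua}\,h(u)\,du\Big|^2\le\frac12\int_0^\infty|h(u)|^2\,du.
$$
Take $h(u)=a^{1/2}Je^{-ub}\theta$. Since $b$ is a function of $X_0$, \eqref{w1} yields
$$
\E\big(|B_0\theta|^2\,\big|\,X_0\big)\le
\frac12\,e^{-\lambda r}\int_0^\infty|b^{1/2}e^{-ub}\theta|^2\,du
=\frac14\,e^{-\lambda r}|\theta|^2.
$$
The matrix $A_0^\top$ is obtained from $B_0$ by replacing $(a,b,J)$ with $(b,a,J^\top)$,
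so \eqref{w2} applies to it in the same way. Thus
\begin{equation}\label{untruncated}
\E\big(A_0A_0^\top\,\big|\,X_r\big)\le\frac14\,e^{-\lambda r}I, \qquad
\E\big(B_0^\top B_0\,\big|\,X_0\big)\le\frac14\,e^{-\lambda r}I.
\end{equation}

It remains to make the two terms bounded. Let $\Pi_1$ and $\Pi_2$ be the spectral
projections of $A_0A_0^\top$ and $B_0^\top B_0$, respectively, for the interval $(1,\infty)$.
Put
\begin{align*}
A&=\Pi_1J+(I-\Pi_1)\,A_0\,(I-\Pi_2),\\
B&=(I-\Pi_1)\,J\,\Pi_2+(I-\Pi_1)\,B_0\,(I-\Pi_2).
\end{align*}
Then $A+B=J$. Let $g(u)=\min\{u,1\}$. As $\|J\|_\op\le1$,
\begin{align*}
|A^\top\theta|^2&\le2\,|\Pi_1\theta|^2+2\,|A_0^\top(I-\Pi_1)\theta|^2
=2\,\ip{g(A_0A_0^\top)\,\theta}{\theta},\\
|B\theta|^2&\le2\,|\Pi_2\theta|^2+2\,|B_0(I-\Pi_2)\theta|^2
=2\,\ip{g(B_0^\top B_0)\,\theta}{\theta}.
\end{align*}
The inequality $g\le1$ gives the bounds on the operator norms, while $g(u)\le u$ and
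\eqref{untruncated} give \eqref{splitineq}. \qed

\section{{\bf Measures on $\R^n\times\R^n$. Construction of rotations}}\label{CONSTRUCTION}

\noindent
The velocities will be compared with random contractions of a Gaussian vector. For
$0<\delta\le1$, let $\mathcal S_\delta$ be the class of random $n\times n$ matrices $S$,
independent of $G$, such that
$$
SS^\top\le I\ \ \text{almost surely}, \qquad \E\,SS^\top\le\delta I.
$$
For a seminorm $N$ on $\R^n$ and for $p\ge1$, $q\ge2$, put
$$
[N]_{p,q}=\sup_{0<\delta\le1}\ \sup_{S\in\mathcal S_\delta}\
\delta^{-1/q}\,\big(\E\,N(SG)^p\big)^{1/p}.
$$
Only seminorms for which this is finite are considered below. If $N(v)=|Tv|$ for a matrix
$T$, then $\E\,N(SG)^2\le\delta\,\|T\|_\HS^2$, so that
\begin{equation}\label{euclid}
[N]_{2,q}\le\|T\|_\HS.
\end{equation}

Let $\nu_t$ be the law of $(X_0,X_t)$ for the diffusion with initial law $\mu$.
The next lemma expresses the derivative of $\nu_t$ through a motion of both coordinates.

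\begin{lemma}\label{velocity}
Let $\mu$ be regular. There are random vectors $X^-,X^+,U^-,U^+$ in $\R^n$, depending
measurably on $t>0$, such that $(X^-,X^+)$ has law $\nu_t$ and the following holds.
For all $u\in C_c^\infty(\R^{2n})$ and $0\le t_1<t_2<\infty$,
\begin{equation}\label{continuity}
\int u\,d\nu_{t_2}-\int u\,d\nu_{t_1}=
\int_{t_1}^{t_2}\E\,\big\langle\nabla u(X^-,X^+),\,(U^-,U^+)\big\rangle\,dt.
\end{equation}
For all $p\ge1$, $q\ge2$ and all seminorms $N$, almost surely
\begin{equation}\label{speed}
\E\big(N(U^\pm)^p\,\big|\,X^\pm\big)\le\big(c_q(t)\,[N]_{p,q}\big)^p, \qquad
c_q(t)=\frac{2}{\sqrt t}\,\Big(\frac14\,e^{-\lambda t/2}\Big)^{1/q}.
\end{equation}
\end{lemma}

{\bf Proof.} Put $r=t/2$ and $s=t/4$, so that $t=s+r+s$. Take $X_0$ with law $\mu$ and three
Brownian motions $W,W^-,W^+$, all independent. Run \eqref{sde} from $X_0$ for time $r$ with
the noise $W$, and split $J_r=A+B$ by Lemma \ref{split}. Then run \eqref{sde} for time $s$
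from $X_0$ with the noise $W^-$, and from $X_r$ with the noise $W^+$. For these two branches,
denote by $X^\pm$ the endpoints, by $J^\pm$ the derivative matrices, and by $\xi^\pm$ the
vectors in \eqref{bismut}. Define
\begin{equation}\label{U}
U^+=-J^+A\,\xi^-, \qquad U^-=-J^-B^\top\xi^+.
\end{equation}
These objects are jointly measurable in $t$ and the underlying randomness. (The integral in
\eqref{bismut} can be defined pathwise, since $J_u$ is continuously differentiable in $u$.)

Let $\vp,\psi\in C_c^\infty(\R^n)$. By the symmetry of the semigroup,
$$
\E\,\vp(X^-)\,\psi(X^+)=\int P_s\vp\ P_{r}P_s\psi\,d\mu=\int\vp\,P_t\psi\,d\mu,
$$
so $(X^-,X^+)$ has law $\nu_t$. Furthermore,
\begin{align*}
\frac{d}{dt}\int\vp\,P_t\psi\,d\mu
&=\int P_s\vp\ LP_rP_s\psi\,d\mu
=-\int\ip{\nabla P_s\vp}{\nabla P_rP_s\psi}\,d\mu\\
&=-\,\E\,\big\langle(A+B)\,\nabla P_s\vp(X_0),\,\nabla P_s\psi(X_r)\big\rangle.
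\end{align*}
Given $(X_0,W)$, the two branches are independent. In the term with $A$, use the second
formula of \eqref{bismut} for $\vp$ and the first one for $\psi$. In the term with $B$,
do the opposite. The derivative becomes
$$
\E\,\vp(X^-)\,\ip{\nabla\psi(X^+)}{U^+}+\E\,\psi(X^+)\,\ip{\nabla\vp(X^-)}{U^-},
$$
which is the integrand in \eqref{continuity} for $u(x,y)=\vp(x)\psi(y)$.

To prove \eqref{speed}, put $S=J^+A/\sqrt2$, so that $SS^\top\le I$. Conditionally on
$(X_0,W,W^+)$, the matrix $S$ and the point $X^+$ are fixed, while $\xi^-$ satisfies
\eqref{domination}. Since $\sqrt2/\sqrt{2s}=2/\sqrt t$, we get
\begin{equation}\label{comparison}
\E\big(N(U^+)^p\,\big|\,X^+\big)\le
\Big(\frac{2}{\sqrt t}\Big)^p\ \E\big(N(SG)^p\,\big|\,X^+\big).
\end{equation}
Now, $X^+$ and $J^+$ are functions of $(X_r,W^+)$, and $W^+$ is independent of $(A,X_r)$.
Therefore, by \eqref{splitineq},
$$
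\E\big(SS^\top\,\big|\,X_r,W^+\big)=
\frac12\,J^+\,\E\big(AA^\top\,\big|\,X_r\big)\,(J^+)^\top\le\frac14\,e^{-\lambda t/2}\,I.
$$
So, conditionally on $X^+$, the matrix $S$ belongs to $\mathcal S_\delta$ with
$\delta=\frac14e^{-\lambda t/2}$, and \eqref{comparison} gives \eqref{speed} for $U^+$.
For $U^-$, take $S=J^-B^\top/\sqrt2$, condition first on $(X_0,W,W^-)$ and then on
$(X_0,W^-)$, and use the second bound in \eqref{splitineq}.

In particular, $\E\,|U^\pm|\le\sqrt n\,c_2(t)$ by \eqref{euclid}, and this is integrable in $t$.
Hence \eqref{continuity} holds for products $\vp(x)\psi(y)$. It extends to all
$u\in C_c^\infty(\R^{2n})$, because linear combinations of products are dense for
the $C^1$-norm. \qed

\vskip2mm
To pass from \eqref{continuity} to curves, we use the superposition principle
\cite[Theorem 8.2.1]{A-G-S}, in the following form. Let $(m_\sigma)_{0\le\sigma\le T}$ be a
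weakly continuous family of probability measures on $\R^d$ which solves
$\partial_\sigma m_\sigma+{\rm div}(v_\sigma m_\sigma)=0$ in the sense of distributions, for a
Borel field $v$ with $\int_0^T\!\int|v_\sigma|^2\,dm_\sigma\,d\sigma<\infty$. Then there is a
random absolutely continuous curve $(\zeta_\sigma)$ such that $\zeta_\sigma$ has law $m_\sigma$
for every $\sigma\in[0,T]$ and, almost surely, $\zeta_\sigma'=v_\sigma(\zeta_\sigma)$ for almost
all $\sigma$.

\begin{proposition}\label{general}
Let $\mu$ be any log-concave measure on $\R^n$, let $q\ge2$, and put
$$
\Lambda=4^{1-1/q}\sqrt{2\pi q\,C_\mu}.
$$
There is a rotation for $\mu$ such that, for all $p\ge1$, all seminorms $N$ and all bounded
continuous $h\ge0$ on $\R^n$,
\begin{equation}\label{generalineq}
\E\int_0^1h(Z_t)\,N(Z_t')^p\,dt\le\big(\Lambda\,[N]_{p,q}\big)^p\int h\,d\mu.
\end{equation}
\end{proposition}

{\bf Proof.} First, let $\mu$ be regular. We have
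$$
\int_0^\infty c_q(t)\,dt=2\cdot4^{-1/q}\sqrt{2\pi q/\lambda}=\frac{\Lambda}{2}.
$$
So $\sigma(t)=\Lambda^{-1}\int_0^tc_q$ maps $[0,\infty]$ onto $[0,\frac12]$. Let $t=t(\sigma)$
be its inverse, and put $m_\sigma=\nu_{t(\sigma)}$, where $\nu_\infty=\mu\otimes\mu$. This
family is weakly continuous on $[0,\frac12]$. By \eqref{continuity}, it solves the continuity
equation with the field $v=(v^-,v^+)$ given by
$$
v_\sigma^\pm(x,y)=\frac{\Lambda}{c_q(t)}\ \E\big(U^\pm\,\big|\,X^-=x,\ X^+=y\big).
$$
A jointly Borel version is obtained by regarding $\sigma$ as an independent uniform variable and
including it in the conditioning. By Jensen's inequality and \eqref{speed}, for almost
all $\sigma$,
\begin{equation}\label{fieldbound}
\E\,h(X^\pm)\,N\big(v_\sigma^\pm(X^-,X^+)\big)^p\le\big(\Lambda\,[N]_{p,q}\big)^p\int h\,d\mu.
\end{equation}
In particular, $\int|v_\sigma|^2\,dm_\sigma\le2n\Lambda^2$, so the superposition principle
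provides a curve $\zeta_\sigma=(\zeta_\sigma^-,\zeta_\sigma^+)$ in $\R^n\times\R^n$. Since $m_0$
is supported on the diagonal, $\zeta_0^-=\zeta_0^+$. Hence the formulas
$$
Z_{\frac12-\sigma}=\zeta_\sigma^-, \qquad Z_{\frac12+\sigma}=\zeta_\sigma^+,
\qquad 0\le\sigma\le\tfrac12,
$$
define an absolutely continuous curve on $[0,1]$. Both marginals of $m_\sigma$ are equal to $\mu$,
and $m_{1/2}=\mu\otimes\mu$. Thus $Z$ is a rotation, and \eqref{generalineq} follows by
integrating \eqref{fieldbound}.

For a general $\mu$, take the measures $\mu_j$ of Lemma \ref{approx}, with their rotations
$Z^{(j)}$ and constants $\Lambda_j$. Then $\limsup_j\Lambda_j\le\Lambda$ and
$$
\E\int_0^1\big|(Z^{(j)}_t)'\big|^2\,dt\le n\Lambda_j^2.
$$
Together with the tightness of $(\mu_j)$, this shows that the laws of $Z^{(j)}$ are tight in
$C([0,1];\R^n)$. Let $Z$ be the limit in distribution of a subsequence. Then each $Z_t$ has law
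$\mu$, and $(Z_0,Z_1)$ has law $\mu\otimes\mu$. For $\eta>0$, consider the functional
$$
\Phi_\eta(z)=\int_0^1\big(h(z_t)\,N(z_t')^p+\eta\,|z_t'|^2\big)\,dt,
$$
with $\Phi_\eta(z)=\infty$ if $z$ is not absolutely continuous. Along a uniformly convergent
sequence with bounded $\Phi_\eta$, the derivatives converge weakly in $L^2$. The integrand is
continuous, non-negative, and convex in $z'$. So, by Tonelli's theorem, $\Phi_\eta$ is lower
semicontinuous on $C([0,1];\R^n)$, and therefore
$$
\E\,\Phi_\eta(Z)\le\liminf_j\,\E\,\Phi_\eta(Z^{(j)})\le
\big(\Lambda\,[N]_{p,q}\big)^p\int h\,d\mu+\eta\,n\Lambda^2.
$$
Taking $N=0$, we see that $Z$ is almost surely absolutely continuous. Letting $\eta\to0$ gives
\eqref{generalineq}. \qed

\section{{\bf Cotype. Proof of Theorem \ref{rotation}}}\label{COTYPE}

\noindent
It remains to bound $[N]_{p,q}$. We start with a quantitative form of the Maurey--Pisier
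theorem. It follows by standard arguments from a result of Alon and Milman \cite{A-M}, which
reads as follows. Let $x_1,\dots,x_m$ be unit vectors in a normed space, and let
$M=\E\,\|\sum_j\ep_jx_j\|$, where the $\ep_j$ are independent random signs. Then some
$\lfloor\sqrt m/(2^7M)\rfloor$ of these vectors are $16M$-equivalent to the unit vector basis
of $\ell_\infty$ of that dimension.

\begin{lemma}\label{cotype}
Let $k\ge1$ be an integer, let $k(N)\le k$, and let $q\ge80\log(k+1)$. For every finite family
of vectors $x_j\in\R^n$,
$$
\Big(\sum_jN(x_j)^q\Big)^{1/q}\le2\ \E\,N\Big(\sum_j\ep_jx_j\Big).
$$
\end{lemma}

{\bf Proof.} Passing to a quotient, we may assume that $N$ is a norm. Let $\beta(m)\le1$ be the
best constant in the inequality
$$
\frac1m\sum_{j=1}^mN(x_j)\le\beta(m)\ \E\,N\Big(\sum_{j=1}^m\ep_jx_j\Big).
$$
Applying it first inside blocks, and then to the random sums over the blocks, we get
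$\beta(mm')\le\beta(m)\beta(m')$. We claim that $\beta(m)\le\frac12$ for $m=2^{20}(k+1)^{32}$.

Otherwise, there are $m$ vectors with $\E\,N(\sum\ep_jx_j)=1$ and with mean norm greater than
$\frac12$. Each has norm at most $1$, so at least $m/4$ of them have norm at least $\frac14$.
Take $m/4$ such vectors and normalize them. By the contraction principle, $M\le4$ for these
unit vectors. The Alon--Milman theorem then gives $(k+1)^{16}$ vectors $y_j$ such that
\begin{equation}\label{upper}
N(y_j)\ge1, \qquad N\Big(\sum_ja_jy_j\Big)\le D\,\max_j|a_j| \quad\text{for all real } a_j,
\end{equation}
with $D=64$.

We now use James's blocking argument \cite{J}: from $l^2$ vectors satisfying \eqref{upper}, one
obtains $l$ vectors satisfying it with $\sqrt D$. Indeed, divide them into $l$ blocks of size $l$.
Either one of the blocks is as required, or each block has a combination with coefficients in
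$[-1,1]$ whose norm exceeds $\sqrt D$. In the latter case, divide these $l$ combinations by
$\sqrt D$. After four steps, we have $k+1$ vectors satisfying \eqref{upper} with
$D=64^{1/16}<\frac43$. If $|a_i|=\max_j|a_j|$, then
$$
N\Big(\sum_ja_jy_j\Big)\ge2\,N(a_iy_i)-N\Big(a_iy_i-\sum_{j\ne i}a_jy_j\Big)\ge\frac23\,|a_i|.
$$
Hence $k(N)\ge k+1$, a contradiction. The claim is proved.

Finally, take any finite family, normalized by $\E\,N(\sum\ep_jx_j)=1$ and arranged so that
$N(x_j)$ is non-increasing. For $j\ge m^i$, we have $N(x_j)\le\beta(m^i)\le2^{-i}$. Since
$2^q\ge(k+1)^{53}\ge2m$, it follows that
$\sum_jN(x_j)^q\le\sum_{i\ge0}m^{i+1}\,2^{-iq}\le2m\le2^q$. \qed

\vskip2mm
The proof of the next lemma adapts Pisier's argument \cite{P2} for the factorization of operators
from $C^*$-algebras into spaces of finite cotype.

\begin{lemma}\label{thinning}
Under the assumptions of Lemma \ref{cotype}, for $1\le p\le q$,
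$$
[N]_{p,q}\le3\,\big(\E\,N(G)^p\big)^{1/p}.
$$
\end{lemma}

{\bf Proof.} For a non-random $n\times n$ matrix $T$, put $g(T)=(\E\,N(TG)^p)^{1/p}$. Call a
finite family of matrices $(T_j)$ admissible if $\sum_jT_jT_j^\top\le I$. Let $G_j$ be independent
copies of $G$. For an admissible family,
$$
\Big(\sum_jg(T_j)^q\Big)^{1/q}\le\Big\|\Big(\sum_jN(T_jG_j)^q\Big)^{1/q}\Big\|_{L^p}
\le2\,\Big\|N\Big(\sum_jT_jG_j\Big)\Big\|_{L^p}\le2\,g(I).
$$
The first step is Minkowski's inequality, valid for $p\le q$. The second uses Lemma \ref{cotype}
and the symmetry of the $G_j$. The third holds because the Gaussian vector $\sum T_jG_j$ has
covariance at most $I$. Now define
$$
g_*(T)=\sup\Big\{\Big(\sum_jg(TT_j)^q\Big)^{1/q}:\ (T_j)\ \text{admissible}\Big\}.
$$
This is a seminorm on matrices, with $g_*(T)\le\|T\|_\op\,g_*(I)$ and $g_*(I)\le2g(I)$.

Suppose that $M=SS^\top\le I$. If $(T_j)$ is admissible, then so is the family consisting of $S$
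and the matrices $(I-M)T_j$, because $M+(I-M)^2\le I$. Therefore
$$
g(S)^q+g_*(I-M)^q\le g_*(I)^q.
$$
Let $S\in\mathcal S_\delta$. By Jensen's inequality and the bound $\|\E M\|_\op\le\delta$,
$$
\E\,g_*(I-M)^q\ge g_*(I-\E M)^q\ge(1-\delta)^q\,g_*(I)^q\ge(1-q\delta)\,g_*(I)^q.
$$
Hence $\E\,g(S)^q\le q\delta\,g_*(I)^q$, and
$$
\big(\E\,N(SG)^p\big)^{1/p}=\big(\E\,g(S)^p\big)^{1/p}\le2\,q^{1/q}\,\delta^{1/q}\,g(I).
$$
It remains to note that $2q^{1/q}\le2e^{1/e}<3$. \qed

\vskip2mm
{\bf Proof of Theorem \ref{rotation}.} Since $h$ is arbitrary in \eqref{generalineq}, the rotation
of Proposition \ref{general} satisfies, for each fixed $N$ and $p$,
$$
\Big(\int N(v)^p\,d\hat\mu_x(v)\Big)^{1/p}\le\Lambda\,[N]_{p,q}
\qquad\text{for $\mu$-almost all } x.
$$
For $a)$, take $p=q=2$ and $N(v)=|\ip{\theta}{v}|$. Then $\Lambda^2=16\pi C_\mu$, and
$[N]_{2,2}\le|\theta|$ by \eqref{euclid}. For $b)$, take $q=\max\{p,\,80\log(k+1)\}$ and apply
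Lemma \ref{thinning}. The resulting constant is
$$
3\Lambda\le12\sqrt{2\pi q\,C_\mu}\le C\sqrt{C_\mu\,(p+\log k)}.
$$
In both cases, the class of seminorms in question has a countable subset which is dense for
uniform convergence on the unit sphere. Discard the exceptional sets for this countable family.
For the remaining $x$, the bound extends to the whole class by Fatou's lemma. \qed

\section{{\bf Poincar\'e-type inequalities. Proof of Theorem \ref{main}}}\label{POINCARE}

\noindent
With the rotations at hand, one argues as Maurey did. Let $f$ be a $C^1$ map from $\R^n$ into a
Banach space or a connected Riemannian manifold. The distance between $f(Z_0)$ and $f(Z_1)$ is at
most the length $\int_0^1\|Df(Z_t)Z_t'\|\,dt$ of the image curve. So, by Jensen's inequality, every
rotation for $\mu$ gives
\begin{equation}\label{maurey}
\E\,d\big(f(X),f(Y)\big)^p\le
\int_{\R^n}\bigg[\int_{\R^n}\|Df(x)\,v\|^p\,d\hat\mu_x(v)\bigg]\,d\mu(x), \qquad p\ge1.
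\end{equation}

\vskip2mm
{\bf Proof of Theorem \ref{main}.} For every $x$, the seminorm $N_x(v)=\|Df(x)v\|$ satisfies
$k(N_x)\le\min\{n,k(E)\}=k$. Thus \eqref{mainineq} follows from \eqref{maurey} and \eqref{rotb}.

For the converse, let the coordinates $\eta_1,\dots,\eta_n$ of $X$ be independent with density
$\frac12e^{-|x|}$. It is well known that $C_\mu=4$ in this case. Take $T$ as in \eqref{cube}, and
put $f(x)=T(x_1,\dots,x_k)$. Since $\E f(Y)=0$,
\begin{align*}
\big(\E\,\|f(X)-f(Y)\|^p\big)^{1/p}
&\ge\Big(\E\max_{i\le k}|\eta_i|^p\Big)^{1/p}\\
&\ge\max\Big\{\Gamma(p+1)^{1/p},\ \sum_{i=1}^k\frac1i\Big\}\ge\frac{p+\log k}{2e}.
\end{align*}
On the other hand, put $r=p+\log k$, and let $g_i$ be the coordinates of $G$. Then
$$
\big(\E\,\|Df(X)\,G\|^p\big)^{1/p}\le2\,\Big(\E\sum_{i\le k}|g_i|^r\Big)^{1/r}
\le2\,k^{1/r}\sqrt r\le2e\sqrt r.
$$
The ratio of the two quantities is at least $\sqrt r/(4e^2)$. \qed

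\vskip2mm
{\bf Proof of Corollary \ref{cotypecor}.} The upper bound follows from \eqref{mainineq} and the
bound $C_\mu\le C$ for isotropic log-concave measures. For the lower bound, use the preceding
example with the isotropic vector $X/\sqrt2$. The last assertion then follows from the
Maurey--Pisier theorem. \qed

\vskip2mm
{\bf Proof of Corollary \ref{manifold}.} If $T$ is a linear map from $\R^n$ into a Euclidean space,
then summing \eqref{rota} over the rows of $T$ gives
$$
\int|Tv|^2\,d\hat\mu_x(v)\le16\pi\,C_\mu\,\|T\|_\HS^2.
$$
If $T$ takes values in a Banach space, Pietsch's domination theorem bounds $\|Tv\|^2$ by
$\pi_2(T)^2$ times an average of $\ip{\theta}{v}^2$ over $|\theta|\le1$. So the same estimate holds
with $\pi_2(T)$. Take $T=Df(x)$, pass from the exponent $2$ to $p\le2$ by H\"older's inequality, and
insert the result in \eqref{maurey}. \qed

\section{{\bf Isoperimetry. Proof of Corollary \ref{partition}}}\label{ISOPERIMETRY}

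\noindent
The vectors $z_i=(d_{i1},\dots,d_{im})$ in $\ell_\infty^m$ satisfy $\|z_i-z_j\|=d_{ij}$. Let $f=z_i$
on the interior of $A_i$, and let $f_\ep=f*\chi_\ep$, where $\chi_\ep$ is a smooth even probability
density supported in the ball of radius $\ep$. Each intersection $A_i\cap A_j$, $i<j$, lies in a
hyperplane separating the two polyhedra. Let $\theta_{ij}$ be its unit normal, directed towards $A_j$.
By the divergence theorem,
$$
Df_\ep(x)\,v=\sum_{i<j}\,(z_j-z_i)\,\ip{\theta_{ij}}{v}
\int_{A_i\cap A_j}\chi_\ep(x-y)\,d\mathcal H^{n-1}(y).
$$
By \eqref{rota}, we have $\int|\ip{\theta_{ij}}{v}|\,d\hat\mu_x(v)\le4\sqrt{\pi C_\mu}$ for almost all
$x$. Hence \eqref{maurey} with $p=1$ yields
$$
\E\,\|f_\ep(X)-f_\ep(Y)\|\le4\sqrt{\pi C_\mu}\ \sum_{i<j}d_{ij}
\int_{A_i\cap A_j}w*\chi_\ep\,d\mathcal H^{n-1}.
$$

As $\ep\to0$, the left-hand side tends to $2\sum_{i<j}d_{ij}\,\mu(A_i)\mu(A_j)$ by bounded
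convergence. On the right, $\limsup_{\ep\to0}w*\chi_\ep\le w$ at every point, by upper semicontinuity.
In addition, a log-concave density decays exponentially, so $w*\chi_\ep(y)\le a\,e^{-b|y|}$ for
$\ep\le1$, with some $a,b>0$ depending on $\mu$. This majorant is integrable over hyperplanes, and the
reverse Fatou lemma gives \eqref{partineq}. \qed

\begin{thebibliography}{B-G-L}

\bibitem[A-M]{A-M} N. Alon and V. D. Milman, Embedding of $\ell_\infty^k$ in finite dimensional
Banach spaces. Israel J. Math. 45 (1983), 265--280.

\bibitem[A-G-S]{A-G-S} L. Ambrosio, N. Gigli and G. Savar\'e, Gradient flows in metric spaces and in
the space of probability measures. 2nd ed., Birkh\"auser, 2008.

\bibitem[B-G-L]{B-G-L} D. Bakry, I. Gentil and M. Ledoux, Analysis and geometry of Markov diffusion
operators. Springer, 2014.

\bibitem[B-K]{B-K} K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound on the
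Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.

\bibitem[Bi]{Bi} P. Bizeul, Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

\bibitem[B-K-L]{B-K-L} P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

\bibitem[Bo]{Bo} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability
measures. Ann. Probab. 27 (1999), 1903--1921.

\bibitem[B-V]{B-V} S. G. Bobkov and B. Volzone, On Gilles Pisier's approach to Gaussian
concentration, isoperimetry, and Poincar\'e-type inequalities. arXiv:2311.03506.

\bibitem[C]{C} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and
related inequalities. Comm. Math. Phys. 214 (2000), 547--563.

\bibitem[E-L]{E-L} R. Eldan and J. Lehec, Bounding the norm of a log-concave vector via thin-shell
estimates. Lecture Notes in Math. 2116 (2014), 107--122.

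\bibitem[El-Li]{El-Li} K. D. Elworthy and X.-M. Li, Formulae for the derivatives of heat semigroups.
J. Funct. Anal. 125 (1994), 252--286.

\bibitem[F-G]{F-G} J. Fu and L. Gao, Dimension-free vector-valued $L_1$-Poincar\'e inequalities via
the semigroup method. arXiv:2612.30314.

\bibitem[G-S]{G-S} P. Guerini and A. Savo, Eigenvalue and gap estimates for the Laplacian acting on
$p$-forms. Trans. Amer. Math. Soc. 356 (2004), 319--344.

\bibitem[H-M]{H-M} U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type
inequalities. J. Funct. Anal. 250 (2007), 588--624.

\bibitem[I-H-V]{I-H-V} P. Ivanisvili, R. van Handel and A. Volberg, Rademacher type and Enflo type
coincide. Ann. of Math. 192 (2020), 665--678.

\bibitem[J]{J} R. C. James, Uniformly non-square Banach spaces. Ann. of Math. 80 (1964), 542--550.

\bibitem[K-L-S]{K-L-S} R. Kannan, L. Lov\'asz and M. Simonovits, Isoperimetric problems for convex
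bodies and a localization lemma. Discrete Comput. Geom. 13 (1995), 541--559.

\bibitem[L]{L} M. Ledoux, Spectral gap, logarithmic Sobolev constant, and geometric bounds.
Surveys in Differential Geometry IX (2004), 219--240.

\bibitem[L-R]{L-R} T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in
designing approximation algorithms. J. ACM 46 (1999), 787--832.

\bibitem[M-P]{M-P} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires vectorielles
ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. 58 (1976),
45--90.

\bibitem[M-S]{M-S} D. Mikulincer and Y. Shenfeld, The Brownian transport map. arXiv:2111.11521.

\bibitem[Mi]{Mi} E. Milman, Presenting a simple proof of the KLS theorem via the moment map.
arXiv:2612.30976.

\bibitem[P1]{P1} G. Pisier, Probabilistic methods in the geometry of Banach spaces.
Lecture Notes in Math. 1206 (1986), 167--241.

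\bibitem[P2]{P2} G. Pisier, Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and
non-commutative generalizations. Math. Ann. 276 (1986), 105--136.

\bibitem[P3]{P3} G. Pisier, Projections from a von Neumann algebra onto a subalgebra.
Bull. Soc. Math. France 123 (1995), 139--153.

\bibitem[S-Z]{S-Z} Z. Song and X. Zhang, An $O(1)$ bound for the KLS constant. arXiv:2610.01447.

\end{thebibliography}

\end{document}
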